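# An accelerated proximal-projection bundle method for oracles of unknown accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a convex function $f$ over a closed convex set, using linearizations of fixed but unknown accuracy $\epsilon_f$. Kiwiel's proximal-projection bundle method drives an optimality measure to zero along a subsequence, with no rate. We give a method that drives the same measure to zero along the whole sequence, and we bound its cost. If $f$ is bounded below and has Hölder continuous subgradients (Lipschitz functions are included), then for small tolerances the number of oracle calls is optimal among deterministic methods in high dimension, up to an absolute factor and an additive polylogarithmic term. The method needs neither $\epsilon_f$ nor the smoothness parameters, and no minimizer has to exist. Although it is accelerated, its limiting accuracy is still $\epsilon_f$. Each iteration uses two oracle calls and polylogarithmically many projections and unconstrained proximal subproblems. In Lagrangian relaxation we obtain rates for primal recovery without Slater's condition or Lagrange multipliers.

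**Key words.** nondifferentiable optimization, bundle methods, inexact oracles, complexity, Lagrangian relaxation

**AMS subject classifications.** 65K05, 90C25, 90C60

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be convex, and let $C\subset\mathbb R^n$ be closed and convex, with the origin placed in $C$. Our problem is

$$f_*:=\inf\{f(u):u\in C\}.\tag{1.1}$$

Called at $u\in C$, an *oracle* returns a number $f_u$ and a vector $g_u$ such that

$$\bar f_u(\cdot):=f_u+\langle g_u,\cdot-u\rangle\le f(\cdot),\qquad f_u\ge f(u)-\epsilon_f.\tag{1.2}$$

The accuracy $\epsilon_f\ge0$ is unknown and cannot be controlled. Such oracles arise when Lagrangian subproblems or eigenvalue problems are solved approximately.

Let $\hat f$ be the least value returned so far, and let $\hat u$ be a point where it was returned. Put $f_C:=f+i_C$, where $i_C$ is the indicator function of $C$. A *cut* is an affine function $h\le f_C$. Its slope, surplus and *optimality measure* are

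$$p(h):=\nabla h,\qquad a(h):=h(0)-\hat f,\qquad V(h):=\max\{|p(h)|,-a(h)\}.\tag{1.3}$$

This is the measure of [Kiw06a, (2.11)]. It is computable, it cannot grow when $\hat f$ decreases, and

$$f(\hat u)-\epsilon_f\le\hat f\le f(u)+V(h)(1+|u|)\qquad\text{for all }u\in C.\tag{1.4}$$

In Lagrangian relaxation it also bounds the infeasibility of a recovered primal point.

The main theorem of [Kiw06a, Thm. 3.5] says that the proximal-projection method yields values with limit at most $f_*$, and that its measures satisfy $\liminf_kV_k=0$ if $f_*>-\infty$. The related theory of [Kiw06b, OSL14] is also asymptotic. We determine how fast the measure can be reduced.

Suppose that some selection $f'(u)\in\partial f(u)$ satisfies, for unknown $L>0$ and $\nu\in[0,1]$,

$$|f'(u)-f'(v)|\le L|u-v|^\nu\qquad\text{for all }u\ne v\text{ in }\mathbb R^n.\tag{1.5}$$

Every Lipschitz function qualifies with $\nu=0$. For $f_*>-\infty$ define

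$$\Gamma(\eta):=\inf_{u\in C}\{f(u)+\eta(1+|u|)\}-f_*,\tag{1.6}$$

$$A(B,\eta):=\Big(\frac{LB^\nu}{\eta^{1+\nu}}\Big)^{2/(1+3\nu)},\qquad E(\eta):=\frac{(L\epsilon_f^\nu)^{2/(1+\nu)}}{\eta^2},\tag{1.7}$$

with $0^0:=1$. For all $\eta$ below an explicit threshold, our method reaches $V\le\eta$ within

$$O\big(A(\Gamma(\eta),\eta)+E(\eta)+\ln^4(\eta_0/\eta)\big)$$

oracle calls, where $\eta_0$ is an initial scale and the constant is absolute (Theorem 3.4). Apart from the logarithmic term, this includes the following bounds.

| Assumptions | Oracle calls |
|---|---|
| $\nu=0$, $f_*>-\infty$ | $O(L^2/\eta^2)$ |
| $\nu=1$, $f(0)-f_*\le\Delta$, $\eta\le\Delta$ | $O(\sqrt{L\Delta}/\eta+L\epsilon_f/\eta^2)$ |
| $\nu=1$, a minimizer of norm $R$ exists | $O(\sqrt{L(1+R)/\eta}+L\epsilon_f/\eta^2)$ |

Both terms $A$ and $E$ are necessary for deterministic methods in high dimension (Theorem 3.6). A safeguarded version keeps these bounds and gives $V_k\to0$ for every finite convex $f$ that is bounded below on $C$ (Theorem 4.1). These results concern a new method; we prove no rate for the original algorithm of [Kiw06a].

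For exact oracles and solvable problems, efficiency estimates for proximal bundle methods are given in [Kiw00, DiG23, LiaZ26, LinZ26], and for a primal-dual gap on a bounded set in [Lia24]. Methods that adapt optimally to (1.5) go back to [Lan15, Nes15]. The closest recent work is [JTZ26], whose parameter-free level methods use affine minorants as certificates. It assumes exact evaluations and a nonempty solution set, and its complexity bounds concern $f-f_*$. For smooth $f$ and exact gradients, the orders $\sqrt{L\Delta}/\eta$ and $\sqrt{LR/\eta}$ are known for the gradient norm [KiF21, LOZ23].

With inexact oracles, the fast gradient method accumulates errors [DGN14]. The intermediate methods of [DGN13] trade speed against accumulation through a parameter chosen by the user. The primal recovery bounds of [YTC15, YFC19] require a dual solution and grow with its norm. We know of no earlier optimal bound for the measure (1.3) under (1.2), with or without smoothness.

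Our method borrows several devices.

- The splitting into a projection and an unconstrained proximal subproblem is from [Kiw06a].
- Each of our processes pushes a level set away from a fixed point, as in [Lan15, JTZ26].
- Acceleration by averaging and extragradient steps follows [Nem04, KLBC19].
- The processes are combined by exponential weights [FrS97], tilted by their stepsizes much as in [ErK16].
- The final bracketing of two neighboring scales resembles [CaH22], where the search over scales multiplies the cost by an iterated logarithm. In our method all scales share the oracle calls, and their cost is additive.

Section 2 states the method, and section 3 proves the upper and lower bounds. Section 4 treats arbitrary convex objectives and the choice of models. Section 5 covers Lagrangian relaxation.

We write $P_C$ for the projector onto $C$ and $B_r$ for the closed ball of radius $r$ about the origin.

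## 2. The accelerated proximal-projection bundle method

The method works in stages, and stage $l$ aims at a slope of order $\eta_l$. For each *gap* $\delta$ in a geometric grid, it tries to prove that $f\ge\hat f-\delta$ on $C\cap B_{\delta/\eta_l}$.

To this end, gap $\delta$ keeps a cut $h^\delta:=\bar f^\delta+\bar\imath^\delta$, where $\bar f^\delta$ linearizes $f$ and $\bar\imath^\delta$ linearizes $i_C$. It also keeps a stepsize $t_\delta$, a proximal point $c_\delta$, and a *progress counter* $\pi_\delta$. A gap is *active* while $\pi_\delta<1$. All sums over $\delta$ below run over the active gaps.

The oracle is called at averages of $\hat u$ and the points proposed by the active gaps. A parameter $\sigma$ sets the weight of $\hat u$.

**Algorithm 2.1.**

**Step 0** (*initialization*). Call the oracle at $0$. Set $\hat u:=0$, $\hat f:=f_0$, $\hat h:=\bar f_0$, $l:=1$. Choose any $\eta_0>0$ with $\eta_0\ge|g_0|$.

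**Step 1** (*new stage*). Set $i:=1$, $\sigma:=\eta_0$, and
$$\eta_l:=2^{-l}\eta_0,\qquad D_l:=\{2^j\eta_0:j\in\mathbb Z,\ |j|\le l^2\},\qquad\beta_l:=\lceil\ln|D_l|\rceil.$$
For $\delta\in D_l$ set $r_\delta:=\delta/\eta_l$, $t_\delta:=\pi_\delta:=0$, $c_\delta:=0$, $\bar f^\delta:=\bar f_0$, $\bar\imath^\delta:=0$.

**Step 2** (*first evaluation*). Set $w:=16/(i\eta_l^2)$. Give the active gaps weights $\mu_\delta$ proportional to $e^{-\beta_l\pi_\delta}$, with $\sum\mu_\delta=1$. Set
$$\Omega:=\frac1\sigma+\sum\frac{\mu_\delta}\delta,\qquad\check x:=\frac1\Omega\Big(\frac{\hat u}\sigma+\sum\frac{\mu_\delta}\delta c_\delta\Big),\qquad x:=P_C(\check x),\tag{2.1}$$
and call the oracle at $x$.

**Step 3** (*projection and second evaluation*). For each active $\delta$ set
$$s_\delta:=\delta w,\qquad\tilde c_\delta:=P_C(c_\delta-s_\delta g_x),\qquad d_\delta:=c_\delta-s_\delta g_x-\tilde c_\delta.\tag{2.2}$$
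Call the oracle at
$$y:=\frac1\Omega\Big(\frac{\hat u}\sigma+\sum\frac{\mu_\delta}\delta\tilde c_\delta\Big).\tag{2.3}$$
Set $\hat f^+:=\min\{\hat f,f_x,f_y\}$ and $Q:=\sum\mu_\delta|\tilde c_\delta-c_\delta|^2/\delta^2$.

**Step 4** (*tests*). Consider the *value test* and the *slope test*
$$\bar f_y(\hat u)-\hat f^+\le\sigma/2,\tag{2.4}$$
$$w^2|g_y-g_x|^2\le w/2+Q.\tag{2.5}$$
If (2.4) fails, double $\sigma$. If (2.4) holds and (2.5) fails, halve $\sigma$. If both hold, call the iteration *successful*.

**Step 5** (*proximal point finding*). For each active $\delta$ compute the *gain*
$$\gamma_\delta:=r_\delta^{-2}\big\{2s_\delta[\bar f_y(\tilde c_\delta)-\hat f^++\delta]+|\tilde c_\delta-c_\delta|^2-s_\delta^2|g_y-g_x|^2\big\}.\tag{2.6}$$
If $\gamma_\delta\le0$, leave the data of $\delta$ unchanged. Otherwise set $t^+:=t_\delta+s_\delta$ and choose a convex *model* $\check f:\mathbb R^n\to\mathbb R$ with
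$$(t_\delta\bar f^\delta+s_\delta\bar f_y)/t^+\le\check f\le f_C.\tag{2.7}$$
Compute
$$\bar\imath^+:=\big(t_\delta\bar\imath^\delta+\langle d_\delta,\cdot-\tilde c_\delta\rangle\big)/t^+,\qquad c^+:=\arg\min\Big\{\check f+\bar\imath^++\frac{|\cdot|^2}{2t^+}\Big\},$$
$$\bar f^+:=\check f(c^+)-\langle c^+/t^++\nabla\bar\imath^+,\cdot-c^+\rangle.$$
Replace $(t_\delta,c_\delta,\bar f^\delta,\bar\imath^\delta,\pi_\delta)$ by $(t^+,c^+,\bar f^+,\bar\imath^+,\pi_\delta+\gamma_\delta)$.

**Step 6** (*loop*). Set $\hat f:=\hat f^+$ and update $\hat u$ accordingly. If some gap is active, increase $i$ by 1 and go to Step 2.

**Step 7** (*output*). Let $\delta$ be the smallest gap in $D_l$ with $a(h^\delta)\le0$.

- If there is none, set $\hat h:=h^{\max D_l}$.
- If $\delta=\min D_l$, set $\hat h:=h^\delta$.
- Otherwise, let $\hat h$ be the convex combination of $h^{\delta/2}$ and $h^\delta$ with $a(\hat h)=0$.

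Increase $l$ by 1 and go to Step 1.

A failed value test reveals either descent or an evaluation error of order $\sigma$. The method need not know which occurred. Like the stepsize correction of [Kiw06a], it responds by working on a coarser scale.

We write $\hat f_k$, $\hat u^k$ and $V_k$ for the least value, its point, and the measure of the latest output $\hat h$ after $k$ oracle calls. The first lemma explains the counters and the output rule.

**Lemma 2.2.** (i) *Whenever Step 2 or Step 7 is entered, each $\delta\in D_l$ satisfies $\bar f^\delta\le f_C$, $\bar\imath^\delta\le i_C$, $c_\delta=-t_\delta p(h^\delta)$, and*
$$2t_\delta[h^\delta(u)-\hat f+\delta]+|u|^2\ge r_\delta^2\pi_\delta+|u-c_\delta|^2\qquad\text{for all }u\in\mathbb R^n.\tag{2.8}$$

(ii) *At Step 7, each $\delta\in D_l$ satisfies*
$$r_\delta|p(h^\delta)|\le a(h^\delta)+\delta.\tag{2.9}$$

(iii) *The output of stage $l$ is a cut with*
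$$a(\hat h)\ge-2^{-l^2}\eta_0,\qquad|p(\hat h)|\le\eta_l\max\Big\{2,\,1+\frac{f(0)-\hat f}{2^{l^2}\eta_0}\Big\}.\tag{2.10}$$

*Proof.* (i) The assertions hold after Step 1, and they survive any decrease of $\hat f$. Consider an update at Step 5, and drop the index $\delta$.

The vector $d$ is normal to $C$ at $\tilde c$, so $\bar\imath^+\le i_C$. The optimality condition for $c^+$ says that $\nabla\bar f^+\in\partial\check f(c^+)$. Hence $\bar f^+\le\check f\le f_C$, and $h^+:=\bar f^++\bar\imath^+$ has slope $-c^+/t^+$.

Put $\lambda:=\hat f^+-\delta$. Since $sg_x+d+\tilde c-c=0$, for every $u$ we have
$$\begin{aligned}
&2s[\bar f_y(u)-\lambda]+2\langle d,u-\tilde c\rangle+|u-c|^2\\
&\quad=2s[\bar f_y(\tilde c)-\lambda]+|\tilde c-c|^2+2s\langle g_y-g_x,u-\tilde c\rangle+|u-\tilde c|^2\ \ge\ r^2\gamma.
\end{aligned}$$
Add (2.8), with $\hat f^+$ in place of $\hat f$, and use (2.7). This gives
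$$2t^+[\check f(u)+\bar\imath^+(u)-\lambda]+|u|^2\ge r^2(\pi+\gamma).$$
At $u=c^+$ we may replace $\check f+\bar\imath^+$ by $h^+$. The function $2t^+[h^+-\lambda]+|\cdot|^2$ equals its value at $c^+$ plus $|\cdot-c^+|^2$. Thus (2.8) holds for the new data.

(ii) Here $\pi_\delta\ge1$, so $t_\delta>0$. Write $a$ and $p$ for the surplus and slope of $h^\delta$. Taking $u=c_\delta=-t_\delta p$ in (2.8) yields
$$2t_\delta(a+\delta)\ge r_\delta^2+t_\delta^2|p|^2\ge2t_\delta r_\delta|p|.$$

(iii) By (2.9), we have $a(h^\delta)\ge-\delta$ and $|p(h^\delta)|\le\eta_l(1+a(h^\delta)/\delta)$ for every gap. This settles the second case of Step 7. It also settles the first, because $a(h)\le f(0)-\hat f$ for every cut.

In the third case write $\hat h=\theta h^{\delta/2}+(1-\theta)h^\delta$. Then $b:=\theta a(h^{\delta/2})=-(1-\theta)a(h^\delta)$ lies in $[0,\delta]$, and
$$|p(\hat h)|\le\eta_l(1+2b/\delta-b/\delta)\le2\eta_l.\qquad\square$$

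The next lemma shows why one pair of oracle calls can serve all gaps. In it, $\sigma$ denotes the value used at Steps 2 and 3.

**Lemma 2.3.** *At every iteration, $|y-x|\le\sigma\sqrt Q$. At a successful iteration, $\sum\mu_\delta\gamma_\delta\ge8/i$.*

*Proof.* By (2.3), $y\in C$. Hence, by Jensen's inequality,
$$|y-x|\le|y-\check x|\le\Omega^{-1}\sum\mu_\delta|\tilde c_\delta-c_\delta|/\delta\le\sigma\sqrt Q.$$
Since $\bar f_y$ is affine, (2.3) also gives
$$\frac{\bar f_y(\hat u)-\hat f^+}\sigma+\sum\mu_\delta\frac{\bar f_y(\tilde c_\delta)-\hat f^+}\delta=\Omega(f_y-\hat f^+)\ge0.$$
Under (2.4), the sum on the left is therefore at least $-1/2$. Inserting this in (2.6) and using (2.5), we get
$$\sum\mu_\delta\gamma_\delta\ge\eta_l^2\big(w+Q-w^2|g_y-g_x|^2\big)\ge\eta_l^2w/2=8/i.\qquad\square$$

## 3. Convergence and complexity

Call a pair of positive numbers $(\bar\sigma,G)$ *admissible* if $\bar\sigma\ge8\epsilon_f$ and

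$$|g_u-g_v|\le G+G^2|u-v|/\bar\sigma\qquad\text{for all }u,v\in C.\tag{3.1}$$

These pairs appear only in the analysis, so we may choose the best one for each stage.

**Lemma 3.1.** *Under (1.5), the pair $(\bar\sigma,\,5(L\bar\sigma^\nu)^{1/(1+\nu)})$ is admissible for every positive $\bar\sigma\ge8\epsilon_f$.*

*Proof.* Let $H:=(L\bar\sigma^\nu)^{1/(1+\nu)}$ and $r:=\bar\sigma/H$, so that $Lr^\nu=H$. For $u\in C$ and a unit vector $e$, (1.2), convexity and (1.5) give
$$f(u)-\epsilon_f+r\langle g_u,e\rangle\le f(u+re)\le f(u)+r\langle f'(u),e\rangle+Lr^{1+\nu}.$$
Thus $|g_u-f'(u)|\le\epsilon_f/r+H\le2H$. Moreover, for $u\ne v$,
$$|f'(u)-f'(v)|\le H(|u-v|/r)^\nu\le H+H^2|u-v|/\bar\sigma.$$
The triangle inequality gives (3.1) with $G=5H$. $\square$

In the next two lemmas, fix a stage $l$ and an admissible pair $(\bar\sigma,G)$. Let $\Delta_l$ be the total decrease of $\hat f$ during this stage, and assume that it is finite. Define

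$$F:=128\frac{G^2}{\eta_l^2}+16\frac{\Delta_l}{\bar\sigma}+\Big|\log_2\frac{\bar\sigma}{\eta_0}\Big|+1.\tag{3.2}$$

**Lemma 3.2.** *The stage has at most $F$ unsuccessful iterations.*

*Proof.* First consider a doubling made when $\sigma\ge\bar\sigma/2$. Since $\bar f_y(\hat u)\le f(\hat u)\le\hat f+\epsilon_f$, the failure of (2.4) gives
$$\hat f-\hat f^+>\sigma/2-\epsilon_f\ge\bar\sigma/8.$$
There are at most $8\Delta_l/\bar\sigma$ such doublings.

Next suppose that $\sigma\le\bar\sigma$ and $i\ge64G^2/\eta_l^2$, so that $wG^2\le1/4$. By (3.1) and Lemma 2.3,
$$w^2|g_y-g_x|^2\le2w^2G^2+2w^2G^4Q\le w/2+Q/8,$$
and (2.5) holds. Hence at most $64G^2/\eta_l^2$ halvings are made when $\sigma\le\bar\sigma$.

Let $\varphi$ be the least number of doublings or halvings that would bring $\sigma$ into $[\bar\sigma/2,\bar\sigma]$. Initially $\varphi\le|\log_2(\bar\sigma/\eta_0)|+1$. Each change of the two kinds just counted raises $\varphi$ by at most 1. Every other change doubles a value below $\bar\sigma/2$ or halves a value above $\bar\sigma$, and so lowers $\varphi$ by 1. Since $\varphi\ge0$, the total number of changes is at most $F$. $\square$

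**Lemma 3.3.** *The stage ends after at most $1+2F+2\beta_l|D_l|$ iterations.*

*Proof.* Write $\beta:=\beta_l$, and suppose that some gap is still active after $T\ge1$ iterations.

Call an iteration *large* if $\gamma_\delta>1/\beta$ for some active $\delta$. A gap becomes inactive after at most $\beta$ such gains, so at most $\beta|D_l|$ iterations are large.

Consider the sum $\Phi:=\sum e^{-\beta\pi_\delta}$ over the active gaps. It never increases. It starts at $|D_l|\le e^\beta$, and it exceeds $e^{-\beta}$ after iteration $T$.

Let iteration $i\le T$ be successful and not large, and put $\gamma_\delta^+:=\max\{\gamma_\delta,0\}$. We have $e^{-z}\le1-z/2$ on $[0,1]$. By Lemma 2.3, this iteration multiplies $\Phi$ by at most
$$\sum\mu_\delta e^{-\beta\gamma_\delta^+}\le1-\frac\beta2\sum\mu_\delta\gamma_\delta^+\le1-\frac{4\beta}i\le e^{-4\beta/T}.$$
If there are $m$ such iterations, then $e^{-\beta}<e^{\beta-4\beta m/T}$, that is, $m<T/2$. Lemma 3.2 now gives $T<T/2+F+\beta|D_l|$, and the claim follows. $\square$

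We can now prove the main theorem. When $f_*>-\infty$, let $l_0$ be the least positive integer such that

$$f(0)-f_*+\epsilon_f\le2^{l_0^2}\eta_0.\tag{3.3}$$

**Theorem 3.4.** *Suppose that (1.5) holds.*

(i) *We have $\hat f_k\downarrow\hat f_\infty\le f_*$ and $\limsup_kf(\hat u^k)\le\hat f_\infty+\epsilon_f$. If $f_*>-\infty$, then $V_k\to0$.*

(ii) *If $f_*>-\infty$, the output of each stage $l\ge l_0$ satisfies $|p(\hat h)|\le2\eta_l$ and $a(\hat h)\ge-2^{-l^2}\eta_0$.*

(iii) *There is an absolute constant $K$ with the following property. If $f_*>-\infty$ and $0<\eta\le4^{-l_0}\eta_0$, then $V_k\le\eta$ for all*
$$k\ge K\big[A(\Gamma(\eta),\eta)+E(\eta)+\ln^4(\eta_0/\eta)\big].\tag{3.4}$$

*Proof.* (i) We always have $f_*\le f(\hat u^k)\le\hat f_k+\epsilon_f$. This gives the bound on the upper limit, and it settles the case $\hat f_\infty=-\infty$, in which $f_*=-\infty$.

If $\hat f_\infty>-\infty$, every stage is finite by Lemmas 3.1 and 3.3. Then (2.10) gives $V_k\to0$, and (1.4) gives $\hat f_\infty\le f_*$.

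(ii) Combine (2.10), (3.3) and $\hat f\ge f_*-\epsilon_f$.

(iii) All constants implied by $O(\cdot)$ below are absolute. Let $l$ be the least integer with $2\eta_l\le\eta$. Then $l>2l_0$ and $\eta_l>\eta/4$. By (ii), $V_k\le\eta$ from the end of stage $l$ on. It remains to count the iterations of stages $j=1,\dots,l$.

The function $\Gamma$ is concave and nondecreasing on $[0,\infty)$, with $\Gamma(0)=0$. Therefore
$$\Gamma(\lambda\tau)\le\lambda\Gamma(\tau)\quad(\lambda\ge1),\qquad\tau\le\Gamma(\tau)\le f(0)-f_*+\tau.\tag{3.5}$$
Put $B_j:=\Gamma(\eta_0)$ for $j\le l_0$ and $B_j:=\Gamma(4\eta_j)$ for $j>l_0$. At the start of stage $j$ we have $\hat f-f_*\le B_j$. This follows from (1.4), applied to the cut $\bar f_0$ if $j\le l_0$, and to the output of stage $j-1$ otherwise. Hence $\Delta_j\le B_j+\epsilon_f$.

For stage $j$, let $A_j:=A(B_j,\eta_j)$, and take the admissible pair of Lemma 3.1 with
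$$\bar\sigma:=8\epsilon_f+B_j/(1+A_j).$$
We bound the terms of (3.2) in turn. First, $\Delta_j/\bar\sigma\le A_j+2$.

Second, the power $z\mapsto z^{2\nu/(1+\nu)}$ is subadditive, and $(LB_j^\nu)^{2/(1+\nu)}/\eta_j^2=A_j^{(1+3\nu)/(1+\nu)}$. It follows that
$$G^2/\eta_j^2\le200E(\eta_j)+25A_j.$$

Third, (3.3) and (3.5) give
$$\eta_j/(1+A_j)\le\bar\sigma\le9\cdot2^{l_0^2}\eta_0,$$
so $|\log_2(\bar\sigma/\eta_0)|=O(l^2+A_j)$.

By Lemma 3.3, stage $j$ therefore has $O(A_j+E(\eta_j)+l^3)$ iterations.

To sum these bounds, put $\bar A:=A(\Gamma(\eta_l),\eta_l)$ and $q:=2/(1+3\nu)\in[1/2,2]$. For $l_0<j\le l$, (3.5) gives $B_j\le4\cdot2^{l-j}\Gamma(\eta_l)$, whence
$$A_j\le(4^\nu2^{j-l})^q\bar A\le2\cdot2^{(j-l)/2}\bar A.$$
For $j\le l_0$ it gives $B_j\le2^l\Gamma(\eta_l)$. Since $l\ge2l_0$,
$$A_j\le2^{q(j(1+\nu)-l)}\bar A\le2^{j-l_0}\bar A.$$
Thus $\sum_jA_j=O(\bar A)$, and $\bar A\le16A(\Gamma(\eta),\eta)$.

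Finally, $\sum_jE(\eta_j)=O(E(\eta))$ and $l\le2\log_2(\eta_0/\eta)$. Each iteration makes two oracle calls, so (3.4) follows. $\square$

*Remark 3.5.* (i) The restriction on $\eta$ is mild, since $l_0$ is of order $1+\sqrt{\ln(2+(f(0)-f_*+\epsilon_f)/\eta_0)}$. If any upper bound on $f(0)-f_*+\epsilon_f$ is available, we may take $\eta_0$ at least that large. Then $l_0=1$, and overestimation affects only the logarithmic term.

(ii) If a minimizer of norm $R$ exists, then $\Gamma(\eta)\le(1+R)\eta$. For all sufficiently large $k$, (3.4) and (1.4) give
$$V_k=O\Big(\frac{L(1+R)^\nu}{k^{(1+3\nu)/2}}+\frac{(L\epsilon_f^\nu)^{1/(1+\nu)}}{\sqrt k}\Big),\qquad f(\hat u^k)-f_*\le\epsilon_f+(1+R)V_k.$$
So the errors do not accumulate. For $\nu=1$ and every $\theta\in[1,2]$,
$$(1+R)\sqrt{L\epsilon_f/k}\le L(1+R)^2k^{-\theta}+k^{\theta-1}\epsilon_f.$$
A single run thus attains, with $1+R$ in place of $R$, the orders of the whole family of trade-offs in [DGN13].

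We next show that neither main term of (3.4) can be improved. The proof adapts the local smoothing construction of [GuN15], together with the observation of [DGN14] that a nonsmooth function can serve as an inexact oracle for a smooth one.

**Theorem 3.6.** *Let $L,\Delta,\eta>0$, $\nu\in[0,1]$, $\epsilon_f\ge0$, and $\max\{\eta,\epsilon_f\}\le\Delta/4$. Let $k$ be a positive integer with*
$$16k<\max\{A(\Delta,\eta),E(\eta)\},$$
*and let $C=\mathbb R^n$ with $n\ge2k$. For every deterministic method there are a convex $f$ and an oracle such that:*

(a) *conditions (1.2) and (1.5) hold, $f(0)-f_*\le\Delta$, and $f$ has a minimizer of norm less than $\Delta/(2\eta)$;*

(b) *after $k$ calls, every cut $h$ has $V(h)>\eta$.*

*Proof.* If $16k<A(\Delta,\eta)$, set $\kappa:=\Delta/(10k)$ and $\theta:=2$ (the *exact case*). Otherwise $16k<E(\eta)$ and necessarily $\epsilon_f>0$; set $\kappa:=2\epsilon_f$ and $\theta:=0$ (the *inexact case*). Put
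$$M:=(L\kappa^\nu/2)^{1/(1+\nu)},\qquad\xi:=\kappa/M.$$
In both cases
$$2\eta\sqrt k<M.\tag{3.6}$$
Indeed, in the exact case (3.6) is equivalent to $4\cdot20^\nu k^{(1+3\nu)/2}<L\Delta^\nu/\eta^{1+\nu}$, and our assumption gives this with $64^\nu$ in place of $20^\nu$. In the inexact case, $4\eta\sqrt k<(L\epsilon_f^\nu)^{1/(1+\nu)}\le2M$.

When the method queries $u^j$, choose a unit vector $e_j$ orthogonal to $u^1,\dots,u^j$ and $e_1,\dots,e_{j-1}$. Define
$$\phi_j(u):=\max\Big\{-\Delta,\ \max_{m\le j}\big[M\langle e_m,u\rangle-\theta m\kappa\big]\Big\},\qquad\tilde\phi_j(u):=\min_v\Big\{\phi_j(v)+\frac M{2\xi}|v-u|^2\Big\}.$$
The function $\phi_j$ is $M$-Lipschitz, so its Moreau envelope $\tilde\phi_j$ has the following standard properties. The minimizing $v$ lies within distance $\xi$ of $u$. We have $\phi_j-\kappa/2\le\tilde\phi_j\le\phi_j$. The gradient of $\tilde\phi_j$ is bounded by $M$ and is $(M/\xi)$-Lipschitz. Consequently $\tilde\phi_j$ satisfies (1.5) with constant $2M/\xi^\nu=L$.

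Both $\phi_k$ and $\tilde\phi_k$ attain their minimum $-\Delta$ at $u^*:=-(\Delta/M)\sum_je_j$. By (3.6), $|u^*|<\Delta/(2\eta)$. Also $\tilde\phi_k(0)\le0$.

In the exact case, answer at $u^j$ with the value and gradient of $\tilde\phi_j$, and let $f:=\tilde\phi_k$. For $m>j$ and $|v-u^j|\le\xi$ we have $M\langle e_m-e_j,v\rangle\le\sqrt2\kappa<2\kappa$. Hence $\phi_k=\phi_j$ on this ball, and all answers are exact for $f$. The returned values are at least $-2k\kappa-\kappa/2\ge-\Delta/4$.

In the inexact case, answer at $u^j$ with the affine piece of least index that attains $\phi_j(u^j)$, and let $f:=\tilde\phi_k+\epsilon_f$. Here $\phi_k(u^j)=\phi_j(u^j)\ge0$ and $\phi_k\le f\le\phi_k+\epsilon_f$. Hence the answers satisfy (1.2), and the returned values are nonnegative.

In both cases (a) holds and $\hat f_k-f(u^*)\ge3\Delta/4$. If some cut had $V(h)\le\eta$, then (1.4) would give
$$3\Delta/4\le\eta+\eta|u^*|<\Delta/4+\Delta/2,$$
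a contradiction. $\square$

To compare the two theorems, consider all problems satisfying (1.5) and $f(0)-f_*\le\Delta$, with $\max\{\eta,\epsilon_f\}\le\Delta/4$. For $\eta_0:=\max\{|g_0|,\Delta\}$ we have $l_0=1$, $\eta\le\eta_0/4$ and $\Gamma(\eta)\le5\Delta/4$. So the bounds agree up to an absolute factor and the logarithmic term, which we do not claim to be necessary. Taking $\Delta=2\eta R$ in Theorem 3.6 gives the corresponding lower bound for problems with a minimizer of norm at most $R$, provided $R\ge2$ and $\epsilon_f\le\eta R/2$.

## 4. Modifications

### 4.1. Arbitrary convex objectives

The convergence theorem of [Kiw06a] does not assume (1.5). We recover this generality by keeping the trial points of each stage bounded.

In stage $l$, let Steps 2 and 3 project onto
$$C_l:=C\cap B_{2^{l^2+l}}$$
instead of $C$. When $C$ is a cone, this amounts to projecting onto $C$ and rescaling.

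On entering Step 7, make the following replacement for each $\delta\in D_l$. Find a minimizer $v$ of $\bar f^\delta$ over $C\cap B_{r_\delta}$, together with a normal $d$ to $C$ at $v$ such that $v$ minimizes $\bar f^\delta+\langle d,\cdot-v\rangle$ over $B_{r_\delta}$. Such a normal exists by the sum rule for normal cones, because $0\in C\cap\operatorname{int}B_{r_\delta}$. Set $\bar\imath^\delta:=\langle d,\cdot-v\rangle$.

**Theorem 4.1.** *For the modified method, assertions (i) and (ii) of Theorem 3.4 hold for every convex $f:\mathbb R^n\to\mathbb R$. Assertion (iii) holds under (1.5).*

*Proof.* The sets $C_l$ increase with $l$, so $\hat u,x,y\in C_l$ throughout stage $l$. The proofs of Lemmas 2.2(i), 2.2(ii) and 2.3 apply, with $\bar\imath^\delta\le i_{C_l}$ in place of $\bar\imath^\delta\le i_C$.

Before the replacement, (2.9) says that $h^\delta\ge\hat f-\delta$ on $B_{r_\delta}$. Since $C\cap B_{r_\delta}\subset C_l$, we get $\bar f^\delta(v)\ge\hat f-\delta$. After the replacement, $h^\delta$ is a cut whose minimum over $B_{r_\delta}$ is $\bar f^\delta(v)$. So (2.9) holds again, and Lemma 2.2(iii) follows.

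Lemmas 3.2 and 3.3 now need (3.1) only on $C_l$. By (1.2),
$$|g_u|\le\max_{|e|\le1}f(u+e)-f(u)+\epsilon_f,$$
which is bounded on $C_l$. Hence $G:=1+2\sup_{C_l}|g_u|$ works with any positive $\bar\sigma\ge8\epsilon_f$. The proof of Theorem 3.4 then goes through. $\square$

### 4.2. Models and work per iteration

Condition (2.7) allows every finite convex model with $\max\{\bar f^\delta,\bar f_y\}\le\check f\le f_C$. It thus covers the polyhedral and spectral models of [Kiw06a].

The cheapest model is the left-hand side of (2.7). It gives
$$c^+=\tilde c_\delta-s_\delta(g_y-g_x),$$
which is the correction step of [Tse00]. With this model, an iteration of stage $l$ of Algorithm 2.1 needs at most $2l^2+2$ projections and $O(nl^2)$ further arithmetic operations and storage. Up to the accuracy $\eta$ of Theorem 3.4(iii), we have $l=O(\ln(\eta_0/\eta))$.

## 5. Lagrangian relaxation

### 5.1. The primal problem

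Consider
$$\psi_0^{\max}:=\max\ \psi_0(z)\quad\text{s.t.}\quad\psi_{\mathcal I}(z)\ge0,\quad\psi_{\mathcal E}(z)=0,\quad z\in Z.\tag{5.1}$$
Here $\mathcal I$ and $\mathcal E$ partition $\{1,\dots,n\}$, and $Z$ is a compact convex set in a Euclidean space. The functions $\psi_0,\dots,\psi_n$ are concave and continuous on $Z$, and $\psi_{\mathcal E}$ is affine.

Put $\psi:=(\psi_1,\dots,\psi_n)$ and $F_z(u):=\psi_0(z)+\langle u,\psi(z)\rangle$. The dual problem is (1.1) with
$$f:=\max_{z\in Z}F_z,\qquad C:=\mathbb R_+^{\mathcal I}\times\mathbb R^{\mathcal E}.$$
The oracle finds $z(u)\in Z$ with $F_{z(u)}(u)\ge f(u)-\epsilon_f$ and returns $\bar f_u:=F_{z(u)}$.

Condition (1.5) always holds with $\nu=0$ and any positive $L\ge\operatorname{diam}\psi(Z)$. If $\psi(z)=b-\mathcal Az$ with $\mathcal A\ne0$ and $\psi_0$ is strongly concave with modulus $\alpha$, it also holds with $\nu=1$ and $L=\|\mathcal A\|^2/\alpha$.

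### 5.2. Primal recovery

Call $z\in Z$ a *witness* of an affine function $h$ if $h\le F_z$ on $C$. Thus $z(u)$ is a witness of $\bar f_u$. For $u\in C$ the function $z\mapsto F_z(u)$ is concave, so convex combinations of witnesses are witnesses of the corresponding combinations of functions. Adding an affine $\bar\imath\le i_C$ preserves witnesses.

Assume that Step 5 always uses one of the following two types of model.

1. The model is a maximum of finitely many affine functions with known witnesses. Then $\bar f^+$ is a convex combination of the pieces active at $c^+$.
2. The mapping $\psi$ is affine and $\check f=\max_{z\in\check Z}F_z$ for a closed convex $\check Z\subset Z$. Then $\partial\check f(c^+)$ consists of the vectors $\psi(z)$ for the maximizers $z$ at $c^+$, so $\bar f^+=F_z$ for one of them.

By induction, the output of stage $l$ has a witness $\hat z^l$. We measure infeasibility by
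$$\rho(z):=\big|\big(\min\{\psi_{\mathcal I}(z),0\},\ \psi_{\mathcal E}(z)\big)\big|.$$

**Theorem 5.1.** *Suppose that (5.1) is feasible. For every $l\ge l_0$,*
$$\hat z^l\in Z,\qquad\rho(\hat z^l)\le2\eta_l,\qquad\psi_0(\hat z^l)\ge\psi_0^{\max}-\epsilon_f-2^{-l^2}\eta_0.\tag{5.2}$$
*In particular, every cluster point of $\{\hat z^l\}$ is feasible and $\epsilon_f$-optimal. If $0<\eta\le4^{-l_0}\eta_0$, a stage $l\ge l_0$ with $2\eta_l\le\eta$ is completed within the number of calls in (3.4), for every pair $(L,\nu)$ satisfying (1.5).*

*Proof.* Weak duality gives $f_*\ge\psi_0^{\max}>-\infty$, so Theorem 3.4 applies.

Evaluating $\hat h\le F_{\hat z^l}$ at $0$ gives $\psi_0(\hat z^l)\ge\hat f+a(\hat h)$, where $\hat f\ge f_*-\epsilon_f$. Evaluating it along the coordinate rays in $C$ gives $\psi_{\mathcal I}(\hat z^l)\ge p_{\mathcal I}(\hat h)$ and $\psi_{\mathcal E}(\hat z^l)=p_{\mathcal E}(\hat h)$. Hence $\rho(\hat z^l)\le|p(\hat h)|$.

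Now (5.2) follows from Theorem 3.4(ii), and the assertion on cluster points follows by continuity. The count is the one established in the proof of Theorem 3.4(iii). $\square$

*Remark 5.2.* (i) With $\nu=0$, infeasibility $\eta\le4^{-l_0}\eta_0$ is reached in
$$O\big((\operatorname{diam}\psi(Z))^2/\eta^2+\ln^4(\eta_0/\eta)\big)$$
calls. This bound involves no multiplier or Slater point, and $\epsilon_f$ enters only through $l_0$. The objective error in excess of $\epsilon_f$ decreases faster than any power of $\eta$.

(ii) For a semidefinite program with a trace bound, $z(u)$ comes from an approximate leading eigenvector, and the spectral models are of the second type above [Kiw06a, sect. 5.6]. Part (i) therefore applies to such programs with inexact eigenvalue computations, even when the dual optimum is not attained.
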